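# Mismatched Nearest-Neighbor Decoding with a Gaussian Noise Component: Second-Order Converses, Dispersion Bounds and Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives converse counterparts to the second-order rates achieved by random coding under mismatched decoding. We study nearest-neighbor decoding on a power-constrained memoryless channel whose output is Gaussian noise plus a randomly impaired Lipschitz function of the input. The output must satisfy a concentration condition, which holds when the impairments are bounded. The bounds apply to all codebooks, and are centered at the mismatch capacity $C_M$, which need not be known. For every fixed error probability $\epsilon<1$, we show that $\log M\le nC_M+O(\sqrt n)$. Two cases are then studied further: bounded input alphabets with $C_M>0$, and real inputs with additive zero-mean noise. In both, $\log M\le nC_M-\sqrt{2nV\log(1/\epsilon)}$ for small fixed $\epsilon$ and large $n$, for every $V$ below an explicit constant $V_0>0$. This constant is exact for the Gaussian channel. In the same two cases, the reliability function is $\Theta((C_M-R)^2)$ as the rate $R$ approaches $C_M$ from below. The main tool is an expurgation theorem based on random projections of the codebook.

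## I. Introduction

When the decoding rule of a communication system is fixed in advance, only the codebook can be adapted to the channel. The highest achievable rate is then the mismatch capacity $C_M$, whose value is known in very few cases [2]. Scarlett, Martinez and Guillén i Fàbregas [1] analyzed cost-constrained random coding in this setting, for both finite and continuous alphabets. They obtained error exponents, as well as expansions of the form

$$\log M^*(n,\epsilon)\ge nI_{s,a}(Q)-\sqrt{nV_{s,a}(Q)}\,\mathsf Q^{-1}(\epsilon)+O(\log n),\tag{1}$$

where optimizing $I_{s,a}(Q)$ over $(s,a)$ gives the LM rate.

We ask how far (1) can be improved by an arbitrary codebook. The first term can at best be raised to $nC_M$. It is much less clear what can be done with the second. Even when $I_{s,a}(Q)=C_M$, a structured code might remove the $\sqrt n$ penalty, or exceed $nC_M$ by a term of larger order. We rule out both possibilities for a class of channels with nearest-neighbor decoding, without determining $C_M$.

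### A. System Setup

The input alphabet is a set $\mathcal X\subseteq\mathbb R^k$, and the channel is

$$Y_i=h(x_i,S_i)+Z_i,\qquad i=1,\dots,n.\tag{2}$$

The states $S_i$ are i.i.d., and the $Z_i$ are i.i.d. $N(0,I_k)$. The states, the noise and the message are independent. Unit noise variance is only a normalization. We write $W(y|x)$ for the transition law and $\boldsymbol h(\boldsymbol x,\boldsymbol S)=(h(x_i,S_i))_{i=1}^n$.

The message is uniform on $\{1,\dots,M\}$. Each codeword of $\mathcal C=\{\boldsymbol x^{(1)},\dots,\boldsymbol x^{(M)}\}$ satisfies $\|\boldsymbol x^{(m)}\|^2\le nP$, and repeated codewords are counted separately. We fix a symbol $x_0\in\mathcal X$ with $\|x_0\|^2<P$, which is assumed to exist. The decoder uses the metric $q(x,y)=e^{-\|y-x\|^2/2}$, so that

$$\hat m=\arg\min_m\|\boldsymbol y-\boldsymbol x^{(m)}\|^2,\tag{3}$$

with ties broken uniformly at random.

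The largest code size with average error probability at most $\epsilon$ is $M^*(n,\epsilon)$. The mismatch capacity $C_M=C_M(P)$ is the supremum of the rates achievable, for all large $n$, with vanishing error probability. The reliability function $E(R)$ is the supremum of $\liminf_n-\frac1n\log p_e(\mathcal C_n)$ over code sequences with $M\ge e^{nR}$.

The following two assumptions are in force throughout.

- **(A1)** For every $s$, the map $h(\cdot,s)$ is $L$-Lipschitz on $\mathcal X$.
- **(A2)** There is a constant $\kappa\ge1$ such that, for every $n$, every input $\boldsymbol x\in\mathcal X^n$ and every convex 1-Lipschitz function $f$,

$$\mathbb P\big[|f(\boldsymbol Y)-\mathbb Ef(\boldsymbol Y)|\ge\kappa u\big]\le e^{-4u^2},\qquad u\ge1.\tag{4}$$

Appendix A shows that (A2) holds if the impairments are bounded, meaning that $\|h(x,s)-h(x,s')\|\le B$ for all $x,s,s'$. The model thus includes:

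1. additive non-Gaussian noise, $Y=x+S+Z$ with $S$ bounded;
2. bounded constellations subject to gain and phase errors, Lipschitz amplifier distortion, and bounded fading or interference;
3. any discrete memoryless channel (DMC) with any positive metric $q$, once the values of $\log q$ are perturbed by independent $N(0,\sigma^2)$ variables with $\sigma>0$.

For the last example, let $\mathcal X$ be the standard basis, take $P>1$, and let $h(x,S)$ be the vector $\sigma^{-1}(\log q(\bar x,\tilde Y))_{\bar x}$, where $\tilde Y$ is the DMC output.

We also use *offset decoders*, which minimize $\|\boldsymbol y-\boldsymbol x^{(m)}\|^2+b_m$. Such a decoder has *range* $\beta$ if all of the $b_m$ lie in an interval of length $\beta$. The case $\beta=0$ is (3).

### B. Notation

Logarithms are natural, and $\mathsf Q^{-1}$ is the inverse of the standard Gaussian tail function. Relative entropy and chi-squared divergence are written $D(\cdot\|\cdot)$ and $\chi^2(\cdot\|\cdot)$. The Gaussian width of a finite set $\mathcal U$ is $\omega(\mathcal U)\triangleq\mathbb E\max_{\boldsymbol u\in\mathcal U}\langle\boldsymbol u,\boldsymbol Z'\rangle$, where $\boldsymbol Z'$ is an independent standard Gaussian vector. We set $\omega(\emptyset)=0$.

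### C. Overview of Existing Bounds

For additive non-Gaussian noise, Lapidoth [3] found the rate achieved by Gaussian codebooks under (3). Scarlett, Tan and Durisi [4] found the corresponding second-order term. The converse parts of these results, like the ensemble-tightness results in [1], concern specific random codebooks.

For arbitrary codebooks, Somekh-Baruch gave a general formula for $C_M$ with a condition for the strong converse [5], and multi-letter converses for DMCs [6]. Single-letter upper bounds on $C_M$ appear in [7], [8], and [8] also bounds the reliability function. A multi-letter capacity formula under stochastic decoding was recently obtained in [9].

These results, and the matched converses of [10], do not give a second-order term at $C_M$ unless the underlying upper bound on capacity is tight. A strong converse would not suffice either, since any remainder of order larger than $\sqrt n$ hides the second-order term. We know of no earlier second-order converse centered at an undetermined mismatch capacity.

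When the decoder can be chosen freely, the $\sqrt n$ remainder goes back to Wolfowitz [11], and Ahlswede and Dueck [12] showed that every bad code has a good subcode. Their theorem is the closest precursor of our Theorem 1. It requires the decoding regions to be redesigned, which is not permitted here.

### D. Contributions

Under (A1) and (A2), our results are as follows.

1. In Section II, we show that a code with success probability at least $e^{-t^2}$, where $t\ge1$, has a subcode with error probability at most $e^{-t^2}$ under the same rule (3). The loss in log-size is $O(t\sqrt n+t^2)$.
2. In Section III-A, we prove that $\log M^*(n,\epsilon)\le nC_M+O(\sqrt n)$ for every $\epsilon\in(0,1)$.
3. In Section III-B, we prove that the dispersion is at least an explicit constant $V_0>0$ in two cases: bounded alphabets with $C_M>0$, and real inputs with additive zero-mean noise. In the first case, Section III-C determines the order of the dependence of $\log M^*$ on small $\epsilon$.
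4. In Section IV, we show that $E(R)=\Theta((C_M-R)^2)$ as $R\uparrow C_M$ in the same two cases. The lower bound on $E(R)$ needs only (A1) and (A2).

Unperturbed DMCs are not covered; see Section V.

## II. Expurgation Bounds

The following theorem underlies all of our results. It involves the block length only through the diameter of the codebook.

**Theorem 1.** *There is a constant $A$, depending only on $(L,\kappa)$, with the following property. Let $t\ge1$, and let $\mathcal C$ have $M$ codewords and diameter at most $\Delta$. Suppose that some offset decoder of range $\beta$ is correct with probability at least $e^{-t^2}$. Then $\mathcal C$ has a subcode $\mathcal C'$ whose error probability under (3) is at most $e^{-t^2}$, and*

$$\log|\mathcal C'|\ge\log M-At(\Delta+t)-\log(1+\beta).\tag{5}$$

A natural attempt is to keep a random fraction of the codewords. The obstacle is that, when an error occurs, exponentially many codewords might beat the transmitted one at once. We do not bound their number. Instead, we show that their directions form a set of small Gaussian width, so that a few random linear functionals separate all of them from the transmitted codeword. These functionals act as auxiliary costs in the sense of [1], except that they vary with the position in the block.

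### A. Preliminary Results

The first lemma limits how densely good codewords can be packed.

**Lemma 1.** *Consider a set of codewords, each of which is decoded correctly with probability at least $p$ by a common decoder. At most $p^{-2}e^{L^2\rho^2}$ of them lie within distance $\rho$ of any given $\boldsymbol x\in\mathcal X^n$.*

*Proof:* Let $P_{\boldsymbol x}$ be the law of $(\boldsymbol S,\boldsymbol Y)$ under the input $\boldsymbol x$. If $\|\bar{\boldsymbol x}-\boldsymbol x\|\le\rho$, then (A1) gives

$$\mathbb E_{\boldsymbol x}\Big[\Big(\frac{dP_{\bar{\boldsymbol x}}}{dP_{\boldsymbol x}}\Big)^2\Big]=\mathbb E\,e^{\|\boldsymbol h(\bar{\boldsymbol x},\boldsymbol S)-\boldsymbol h(\boldsymbol x,\boldsymbol S)\|^2}\le e^{L^2\rho^2}.\tag{6}$$

Let $\varphi_m(\boldsymbol y)\in[0,1]$ be the probability that the decoder outputs $m$. For each codeword $\boldsymbol x^{(m)}$ in the ball, the Cauchy–Schwarz inequality gives $p^2\le e^{L^2\rho^2}\mathbb E_{\boldsymbol x}[\varphi_m(\boldsymbol Y)]$. We sum over these codewords and use $\sum_m\varphi_m\le1$. ∎

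In particular, $C_M$ is finite. The next lemma is the key step. Its perturbation argument is modeled on one used by Ding, Eldan and Zhai [13, Lemma 2.3] for the high level sets of a centered Gaussian field.

Let $\boldsymbol x$ be transmitted, and let $\mathcal A$ be a finite nonempty set of points different from $\boldsymbol x$. With $\boldsymbol u(\bar{\boldsymbol x})\triangleq(\bar{\boldsymbol x}-\boldsymbol x)/\|\bar{\boldsymbol x}-\boldsymbol x\|$, define

$$f(\boldsymbol y)\triangleq\max_{\bar{\boldsymbol x}\in\mathcal A}\frac{\|\boldsymbol y-\boldsymbol x\|^2-\|\boldsymbol y-\bar{\boldsymbol x}\|^2}{2\|\bar{\boldsymbol x}-\boldsymbol x\|}=\max_{\bar{\boldsymbol x}\in\mathcal A}\Big(\langle\boldsymbol u(\bar{\boldsymbol x}),\boldsymbol y-\boldsymbol x\rangle-\tfrac12\|\bar{\boldsymbol x}-\boldsymbol x\|\Big),\tag{7}$$

$$\mathcal U(\boldsymbol y)\triangleq\big\{\boldsymbol u(\bar{\boldsymbol x}):\bar{\boldsymbol x}\in\mathcal A,\ \|\boldsymbol y-\bar{\boldsymbol x}\|\le\|\boldsymbol y-\boldsymbol x\|\big\}.\tag{8}$$

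**Lemma 2.** *Suppose that $1\le t\le\rho$, that $\log|\mathcal A|\le(4+L^2)\rho^2$, and that $\mathbb P[f(\boldsymbol Y)\le1]\ge e^{-2t^2}$. Set $c_0\triangleq1+2\kappa+\sqrt{2+L^2/2}$. Then, with probability at least $1-e^{-4t^2}$,*

$$\omega(\mathcal U(\boldsymbol Y))\le c_0\sqrt{t\rho}.\tag{9}$$

*Proof:* The function $f$ is convex and 1-Lipschitz. Hence $\mathbb Ef(\boldsymbol Y)\le1+\kappa t$, since otherwise (4) would give $\mathbb P[f(\boldsymbol Y)\le1]\le e^{-4t^2}$.

Set $\tau=\sqrt{t/\rho}$ and $F(\boldsymbol y)=\mathbb Ef(\boldsymbol y+\tau\boldsymbol Z')$. This function is also convex and 1-Lipschitz. We have

$$\begin{aligned}\mathbb EF(\boldsymbol Y)&=\mathbb Ef\big(\boldsymbol h(\boldsymbol x,\boldsymbol S)+\sqrt{1+\tau^2}\,\boldsymbol Z\big)\\&\le\mathbb Ef(\boldsymbol Y)+\big(\sqrt{1+\tau^2}-1\big)\,\mathbb E\max_{\bar{\boldsymbol x}\in\mathcal A}\langle\boldsymbol u(\bar{\boldsymbol x}),\boldsymbol Z\rangle\\&\le1+\kappa t+\frac{\tau^2}{2}\sqrt{2\log|\mathcal A|}\\&\le1+\kappa t+t\sqrt{2+L^2/2}.\end{aligned}\tag{10}$$

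The first line merges two independent Gaussian vectors. The second follows from the last expression in (7), and the third uses the standard bound on the expected maximum of unit-variance Gaussians. Applying (4) to $F$, we obtain $F(\boldsymbol Y)\le c_0t$ with probability at least $1-e^{-4t^2}$.

Each point counted in (8) contributes a nonnegative term to (7). Therefore $f(\boldsymbol y+\tau\boldsymbol Z')\ge\tau\langle\boldsymbol u,\boldsymbol Z'\rangle$ for every $\boldsymbol u\in\mathcal U(\boldsymbol y)$. If $\mathcal U(\boldsymbol y)$ is nonempty, maximizing over $\boldsymbol u$ and averaging gives $\tau\,\omega(\mathcal U(\boldsymbol y))\le F(\boldsymbol y)$. This proves (9). ∎

We will use the following form of Gordon's theorem [14]. Let $\mathcal U$ be a finite set of unit vectors, and let $G$ have $K$ rows and i.i.d. $N(0,1)$ entries. Let $g_K\in[\frac12\sqrt K,\sqrt K]$ be the expected norm of a standard Gaussian vector in $\mathbb R^K$. For each $r>0$, with probability at least $1-2e^{-r^2/2}$,

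$$\big|\,\|G\boldsymbol u\|-g_K\big|\le\omega(\mathcal U)+r\qquad\text{for all }\boldsymbol u\in\mathcal U.\tag{11}$$

Finally, we need a coloring of the projected codewords.

**Lemma 3.** *For any $d>0$, a finite set in $\mathbb R^K$ can be colored with at most $65^K$ colors so that points whose distance lies in $[d,10d]$ receive different colors.*

*Proof:* Take a maximal subset whose pairwise distances are at least $d/3$, and call its elements centers. Assign each point to a center within distance $d/3$. Two points at a distance in $[d,10d]$ are assigned to distinct centers, which are at most $32d/3$ apart.

By comparing volumes, at most $65^K$ centers lie within distance $32d/3$ of a given center, including itself. We can therefore color the centers greedily with $65^K$ colors so that any two within this distance differ. Each point takes the color of its center. ∎

### B. Proof of Theorem 1

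*Step 1: Initial expurgation.* A fraction at least $\frac12e^{-t^2}\ge e^{-2t^2}$ of the codewords are decoded correctly with probability at least $\frac12e^{-t^2}$. Among these, we keep a largest group $\mathcal C_1$ whose offsets lie in an interval of length one. Then

$$|\mathcal C_1|\ge\frac{Me^{-2t^2}}{1+\beta}.\tag{12}$$

Each $\boldsymbol x\in\mathcal C_1$ has two properties.

- **(a)** For any $\rho$, at most $e^{4t^2+L^2\rho^2}$ members of $\mathcal C_1$ lie within distance $\rho$ of $\boldsymbol x$. This is Lemma 1.
- **(b)** When $\boldsymbol x$ is sent, with probability at least $e^{-2t^2}$ we have $\|\boldsymbol Y-\boldsymbol x\|^2\le\|\boldsymbol Y-\bar{\boldsymbol x}\|^2+1$ for all $\bar{\boldsymbol x}\in\mathcal C_1$.

*Step 2: Distant codewords.* Set $\rho_j=2^{-j}\Delta$ and $t_j=2^{j/2}t$, and let $j^*$ be the least $j\ge0$ such that $\rho_j^2\le t\Delta$. For $j<j^*$ we have $\Delta>4^jt$, and hence

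$$\rho_j>2^jt\ge t_j\ge1.\tag{13}$$

For each $j<j^*$, draw an independent Gaussian matrix $G_j$ with

$$K_j=\big\lceil16(c_0+3)^2t_j\rho_j\big\rceil\tag{14}$$

rows. Color the points $\{G_j\boldsymbol x:\boldsymbol x\in\mathcal C_1\}$ using Lemma 3 with $d=\rho_j\sqrt{K_j}/8$. We call the result the $j$-th color of $\boldsymbol x$. It does not depend on the channel output.

Fix a transmitted codeword $\boldsymbol x\in\mathcal C_1$, and consider the shell

$$\mathcal A_j=\big\{\bar{\boldsymbol x}\in\mathcal C_1:\rho_j/2<\|\bar{\boldsymbol x}-\boldsymbol x\|\le\rho_j\big\}.$$

Suppose that it is nonempty. By (a) and (13), we have $\log|\mathcal A_j|\le(4+L^2)\rho_j^2$. On the event in (b), the function (7) for this shell is at most $1/\rho_j\le1$. Thus Lemma 2 applies with $(t_j,\rho_j)$.

The matrix $G_j$ is independent of $\boldsymbol Y$, so we may condition on $\boldsymbol Y$ and apply (11) to $\mathcal U(\boldsymbol Y)$ with $r=3t_j$. When (9) holds, (13) and (14) give

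$$\omega(\mathcal U(\boldsymbol Y))+3t_j\le(c_0+3)\sqrt{t_j\rho_j}\le\tfrac14\sqrt{K_j}.$$

Hence, except with probability $3e^{-4t_j^2}$, all $\boldsymbol u\in\mathcal U(\boldsymbol Y)$ satisfy $\frac14\sqrt{K_j}\le\|G_j\boldsymbol u\|\le\frac54\sqrt{K_j}$. In that case, every $\bar{\boldsymbol x}\in\mathcal A_j$ that is at least as close to $\boldsymbol Y$ as $\boldsymbol x$ satisfies

$$d\le\|G_j\bar{\boldsymbol x}-G_j\boldsymbol x\|\le10d.$$

Every such codeword therefore differs from $\boldsymbol x$ in its $j$-th color.

*Step 3: Nearby codewords.* Give each codeword an independent uniform label from a set of size $\lceil e^{8t^2+L^2t\Delta}\rceil$. By (a), at most $e^{4t^2+L^2t\Delta}$ codewords lie within distance $\rho_{j^*}$ of $\boldsymbol x$. The probability that one of them, other than $\boldsymbol x$ itself, shares its label is at most $e^{-4t^2}$.

*Step 4: Selection.* Partition $\mathcal C_1$ into classes according to the label and all of the colors. Since $\sum_jt_j\rho_j\le4t\Delta$, the number of classes is at most some $\Gamma$ with

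$$\log\Gamma\le c_1t(\Delta+t),\tag{15}$$

where $c_1$ depends only on $(L,\kappa)$.

Let $e(\boldsymbol x)$ be the probability, when $\boldsymbol x$ is sent, that another member of its class is at least as close to $\boldsymbol Y$. Steps 2 and 3 account for all other codewords. Averaging over the matrices and labels therefore gives

$$\mathbb E[e(\boldsymbol x)]\le e^{-4t^2}+3\sum_{j\ge0}e^{-4\cdot2^jt^2}\le5e^{-4t^2}.$$

Fix a realization for which the average of $e(\boldsymbol x)$ over $\mathcal C_1$ is at most $5e^{-4t^2}$. The classes of size at least $|\mathcal C_1|/(2\Gamma)$ together contain at least half of $\mathcal C_1$. One of them thus has average error probability at most $10e^{-4t^2}\le e^{-t^2}$. Taking it as $\mathcal C'$ and using (12) and (15), we obtain (5). ∎

## III. Second-Order Coding Rates

### A. Upper Bound for All Error Probabilities

Theorem 1 remains useful when the success probability is exponentially small. This allows us to apply it to many concatenated copies of a single code, and so to compare that code with $C_M$.

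**Theorem 2.** *Let $t\ge1$, and let $A$ be as in Theorem 1. If a code of length $n$ and power at most $P$ is decoded correctly with probability at least $e^{-t^2}$ by an offset decoder of range $\beta$, then*

$$\log M\le nC_M+4At\big(\sqrt{nP}+t\big)+\log(1+\beta).\tag{16}$$

*In particular, $\log M^*(n,\epsilon)\le nC_M+O(\sqrt n)$ for each $\epsilon\in(0,1)$.*

*Proof:* Apply Theorem 1 with $\Delta=2\sqrt{nP}$. This gives a subcode of size $M'$ whose success probability under (3) is at least $1-e^{-1}\ge e^{-1}$.

Form the $r$-fold product of this subcode. It has length $rn$, has $(M')^r$ codewords, and meets the power constraint. Rule (3) decodes the $r$ blocks separately, so the success probability is at least $e^{-r}$.

Now apply Theorem 1 to the product, with $\sqrt r$ in place of $t$ and with diameter $2\sqrt{rnP}$. We obtain a code with error probability at most $e^{-r}$ and log-size at least

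$$r\Big(\log M'-A\big(2\sqrt{nP}+1\big)\Big).$$

Lengths that are not multiples of $n$ are handled by appending fewer than $n$ copies of $x_0$ to every codeword, which does not affect (3). Letting $r\to\infty$ shows that

$$\log M'\le nC_M+A\big(2\sqrt{nP}+1\big).$$

Combining this with (5) gives (16). ∎

The order $\sqrt n$ cannot be reduced, as the Gaussian channel with $\epsilon>\frac12$ shows [10].

### B. Lower Bounds on the Dispersion

We now show that the second-order term is negative for small $\epsilon$. We consider two cases.

**Case (i): Bounded alphabets.** The set $\mathcal X$ is bounded, $C_M>0$, and $h$ is any map satisfying (A1) and (A2). Define

$$V_0\triangleq\frac{C_M^2}{\chi},\qquad\chi\triangleq\sup_{x\in\mathcal X}\chi^2\big(W(\cdot|x_0)\,\|\,W(\cdot|x)\big).\tag{17}$$

By (6) and data processing, $\chi\le\exp(L^2\sup_x\|x-x_0\|^2)-1$. Moreover, $\chi>0$ because $C_M>0$.

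**Case (ii): Additive noise.** Here $\mathcal X=\mathbb R$ and $Y=x+S+Z$, where $\mathbb E[S]=0$ and (A2) holds. Let $N\triangleq1+\mathbb E[S^2]$. Time-sharing shows that $C_M(P)$ is concave, since (3) decodes a product code block by block. Writing $C_M'(P)$ for the left derivative, define

$$V_0\triangleq4P^2C_M'(P)^2\Big(\frac1P+\frac1{N+1}\Big).\tag{18}$$

Section III-D shows that this constant is positive, and gives a lower bound on it that does not involve $C_M$.

**Theorem 3.** *In Case (i) or Case (ii), for every $V\in(0,V_0)$ there are constants $\ell_0,a>0$ such that*

$$\log M^*(n,\epsilon)\le nC_M-\sqrt{2nV\log\frac1\epsilon}\tag{19}$$

*whenever $\ell_0\le\log\frac1\epsilon\le an$.*

*Proof:* See Appendix B. ∎

The range of $\epsilon$ in Theorem 3 covers small fixed error probabilities, moderate deviations, and small error exponents. Following [10], the dispersion is measured by the behavior as $n\to\infty$ and then $\epsilon\to0$. In that sense,

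$$\liminf_{\epsilon\to0}\liminf_{n\to\infty}\frac{\big(nC_M-\log M^*(n,\epsilon)\big)^2}{2n\log\frac1\epsilon}\ge V_0.\tag{20}$$

Since $\mathsf Q^{-1}(\epsilon)\le\sqrt{2\log(1/\epsilon)}$, we also have, for small fixed $\epsilon$ and large $n$,

$$\log M^*(n,\epsilon)\le nC_M-\sqrt{nV}\,\mathsf Q^{-1}(\epsilon).\tag{21}$$

This limits every possible improvement of (1) in the two cases. A codebook may raise the first-order term as far as $nC_M$. If an expansion of the form (1) holds with that first-order term for all small $\epsilon$, its variance parameter must be at least $V_0$.

### C. Dependence on the Error Probability

We do not know how quickly $\frac1n\log M^*(n,\frac12)$ converges to $C_M$. Relative to this quantity, however, the cost of reliability can be determined up to constants.

**Corollary 1.** *In Case (i), there are constants $c,c',\ell_0,a>0$ such that*

$$c\sqrt{n\log\tfrac1\epsilon}\ \le\ \log M^*(n,\tfrac12)-\log M^*(n,\epsilon)\ \le\ c'\sqrt{n\log\tfrac1\epsilon}\tag{22}$$

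*whenever $\ell_0\le\log\frac1\epsilon\le an$. The upper bound requires only (A1) and (A2).*

*Proof:* The upper bound is Theorem 1 with $t^2=\log\frac1\epsilon$ and $\Delta=2\sqrt{nP}$.

For the lower bound, we use (30) in Appendix B with $\eta=\frac14$. It states that

$$\log M^*(n,\epsilon)\le\log M^*(n-n_1,e^{-1})+O(\sqrt n),$$

where $n_1=\Theta(\sqrt{n\log(1/\epsilon)})$ and the implied constants do not depend on $\epsilon$.

If $\ell_0$ is large, then so is $n_1$. There is then a code of length $n_1$ with at least $e^{n_1C_M/2}$ codewords and error probability at most $\frac18$. Since $e^{-1}+\frac18<\frac12$, a product code gives

$$\log M^*(n,\tfrac12)\ge\log M^*(n-n_1,e^{-1})+\tfrac12n_1C_M.$$

The $O(\sqrt n)$ term is absorbed by increasing $\ell_0$. ∎

### D. Example: Additive Non-Gaussian Noise

In Case (ii), let $D_N$ be the relative entropy from the law of $S+Z$ to $N(0,N)$. The differential entropy of $S+Z$ is at least that of $Z$, so $D_N\le\frac12\log N$. Lapidoth's achievability result [3] and the maximum-entropy bound on Shannon capacity give, for every $P>0$,

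$$\frac12\log\Big(1+\frac PN\Big)\le C_M(P)\le\frac12\log\Big(1+\frac PN\Big)+D_N.\tag{23}$$

For $\mu>1$, define $P_\mu$ by $P_\mu+N=\mu(P+N)$. By concavity and (23),

$$C_M'(P)\ge\frac{C_M(P_\mu)-C_M(P)}{P_\mu-P}\ge\frac{\log\mu-2D_N}{2(\mu-1)(P+N)}.$$

Substituting into (18) yields

$$V_0\ge\theta^2\,\frac{P(P+N+1)}{(N+1)(P+N)^2},\qquad\theta\triangleq\sup_{\mu>1}\frac{\log\mu-2D_N}{\mu-1}.\tag{24}$$

The choice $\mu=e^{1+2D_N}$ shows that $\theta\ge1/(eN)>0$. Moreover, $\theta\to1$ as $D_N\to0$.

When $S=0$, the right-hand side of (24) is $\frac{P(P+2)}{2(P+1)^2}$. This is the dispersion of the Gaussian channel [10], which the ensemble of [1] achieves. Thus the constant in Theorem 3 is exact in that case, and the bound (24) tends to it as $\mathbb E[S^2]\to0$.

## IV. Error Exponents

The exponents of [1] vanish at the LM rate. The following theorem describes the optimal exponent near $C_M$, whether or not the LM rate reaches it.

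**Theorem 4.** *Suppose that $C_M>0$. There is a constant $c>0$ such that*

$$E(R)\ge c\,(C_M-R)^2,\qquad0\le R<C_M.\tag{25}$$

*In Case (i) or Case (ii), we also have*

$$\limsup_{R\uparrow C_M}\frac{E(R)}{(C_M-R)^2}\le\frac1{2V_0}.\tag{26}$$

*Proof:* Choose $E>0$ such that $A(2\sqrt{EP}+E)=\frac12(C_M-R)$. Since $C_M-R\le C_M$, we have $E\ge c(C_M-R)^2$, with $c$ depending only on $(A,P,C_M)$.

Take codes with vanishing error probability and rate above $\frac12(C_M+R)$. For large $n$, apply Theorem 1 with $t=\sqrt{nE}$ and $\Delta=2\sqrt{nP}$. The resulting subcodes have rate at least $R$ and error probability at most $e^{-nE}$, which proves (25).

Next, fix $V\in(0,V_0)$ and let $a$ be as in Theorem 3. If $0<E<\min\{E(R),a\}$, then (19) with $\epsilon=e^{-nE}$ gives $R\le C_M-\sqrt{2VE}$. Hence

$$\min\{E(R),a\}\le\frac{(C_M-R)^2}{2V}.$$

Letting $R\uparrow C_M$ and then $V\uparrow V_0$ proves (26). ∎

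## V. Discussion and Conclusion

For nearest-neighbor decoding under (A1) and (A2), no codebook with a fixed error probability below one exceeds $nC_M$ by more than $O(\sqrt n)$. In Cases (i) and (ii), every codebook also pays a dispersion penalty at small error probabilities, and the reliability function vanishes quadratically at $C_M$. In these cases, the square-root penalty and the quadratic exponent found by random coding in [1] cannot be removed by any code design.

The results have two main limitations. First, we do not identify the optimal dispersion, nor do we show that $nC_M-O(\sqrt n)$ is achievable. The left-hand side of (20) may be infinite.

Second, the Gaussian component in (2) is essential to our proof. It is what makes a perturbation of size $\tau$ cost only $O(\tau^2)$ per unit of width in (10). A DMC is covered after an arbitrarily small Gaussian perturbation of its metric, but the constants diverge as the perturbation vanishes. Whether the $O(\sqrt n)$ bound holds for all unperturbed DMCs is left open.

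## Appendix

### A. Bounded Impairments Satisfy (A2)

Let $f$ be convex and 1-Lipschitz, and set $\boldsymbol H=\boldsymbol h(\boldsymbol x,\boldsymbol S)$. The function $F(\boldsymbol v)=\mathbb Ef(\boldsymbol v+\boldsymbol Z)$ is also convex and 1-Lipschitz. Conditioned on $\boldsymbol H$, Gaussian concentration [15, Ch. 5] gives

$$\mathbb P\big[|f(\boldsymbol Y)-F(\boldsymbol H)|\ge r\big]\le2e^{-r^2/2}.$$

The $n$ components of $\boldsymbol H$ are independent, and each lies in a set of diameter at most $B$. The Euclidean distance to the convex hull of a set is therefore at most $B$ times Talagrand's convex distance to that set. For a median $m_F$ of $F(\boldsymbol H)$, the convex distance inequality [16, Thm. 4.1.1] then gives

$$\mathbb P\big[|F(\boldsymbol H)-m_F|\ge r\big]\le4e^{-r^2/(4B^2)}.$$

Thus $f(\boldsymbol Y)$ has sub-Gaussian tails about $m_F$ on the scale $1+B$. Integrating these tails shows that $|\mathbb Ef(\boldsymbol Y)-m_F|=O(1+B)$. Hence (4) holds with $\kappa$ equal to an absolute constant times $1+B$.

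### B. Proof of Theorem 3

We combine Theorems 1 and 2 with the change of measure used in sphere-packing bounds [17]. Consider a code with $M=M^*(n,\epsilon)$ codewords and error probability at most $\epsilon=e^{-\ell}$. Fix $\eta\in(0,\frac12)$. Below, $A_\eta$ denotes constants that depend on $\eta$, $P$ and the channel, but not on $n$ or $\ell$.

In each case we construct an auxiliary memoryless channel $W_\delta$ and a constant $J>0$ such that, for every codeword,

$$D\big(W_\delta^n(\cdot|\boldsymbol x)\,\|\,W^n(\cdot|\boldsymbol x)\big)\le\tfrac12nJ\delta^2\big(1+O(\delta)\big).\tag{27}$$

We choose

$$\delta=(1-\eta)\sqrt{\frac{2\ell}{nJ}}.\tag{28}$$

In the range $\ell_0\le\ell\le an$, we can make $\delta$ as small as desired by decreasing $a$. We can then make $\delta n$ as large as desired by increasing $\ell_0$. In particular, we may assume that the right-hand side of (27) is at most $(1-\eta)\ell$.

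Let $p'$ be the error probability of the same code and the same rule (3) on $W_\delta$. Data processing gives $p'\ell-\log2\le(1-\eta)\ell$. For large $\ell_0$, it follows that

$$1-p'\ge\eta/2.\tag{29}$$

**1) Case (i).** Let

$$W_\delta(\cdot|x)=(1-\delta)W(\cdot|x)+\delta W(\cdot|x_0).$$

Its likelihood ratio with respect to $W(\cdot|x)$ is $1+\delta g$, where $g\ge-1$, $\mathbb E[g]=0$ and $\mathbb E[g^2]\le\chi$. For $u\ge-\delta$ we have $(1+u)\log(1+u)\le u+\frac{u^2}{2(1-\delta)}$. Hence (27) holds with $J=\chi$.

The channel $W_\delta$ replaces the input by $x_0$ on a random set $T$ of positions, each included independently with probability $\delta$. Set $n_1=\lfloor(1-\eta)\delta n\rfloor$, and consider the following three events, where $\boldsymbol x$ is the transmitted codeword:

- $\mathcal E_1$: $|T|<n_1$;
- $\mathcal E_2$: $\sum_{i\in T}\|Y_i\|>n^2$;
- $\mathcal E_3$: $\sum_{i\notin T}\|x_i\|^2+(|T|-n_1)\|x_0\|^2>(n-n_1)P$.

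Chebyshev's inequality gives $\mathbb P[\mathcal E_1]\le1/(\eta^2\delta n)$, and Markov's inequality gives $\mathbb P[\mathcal E_2]=O(\delta/n)$. For each codeword, the left-hand side in $\mathcal E_3$ has mean at most

$$(n-n_1)P-\eta\delta n\big(P-\|x_0\|^2\big)$$

and variance at most $\delta n\sup_x\|x\|^4$. Thus $\mathbb P[\mathcal E_3]\le A_\eta/(\delta n)$. For large $\delta n$, the three probabilities sum to at most $\eta/4$.

By (29), there is a realization of $(T,\boldsymbol Y_T)$ under which, with conditional probability at least $\eta/4$, decoding is correct and none of the three events occurs. Fix this realization. The message is still uniform, and the outputs outside $T$ are still generated by $W$.

Keep the codewords for which $\mathcal E_3$ does not occur. There are at least $\eta M/4$ of them, and their average success probability is at least $\eta/4$. From each, delete the positions in $T$ and append $|T|-n_1$ copies of $x_0$. The result is a code of length $n-n_1$ that meets the power constraint.

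On this code, the original rule acts as an offset decoder with $b_m=\|\boldsymbol Y_T-\boldsymbol x_T^{(m)}\|^2$. Its range is $O(n^2)$, because $\mathcal X$ is bounded and $\mathcal E_2$ does not occur. Discarding codewords cannot lower the success probability of those that remain. Theorem 1 with $t^2=\log(4/\eta)$ therefore gives

$$\log M^*(n,\epsilon)\le\log M^*(n-n_1,e^{-1})+A_\eta\sqrt n.\tag{30}$$

Applying Theorem 2 to the right-hand side, we obtain

$$\log M\le nC_M-(1-\eta)\gamma\delta n+A_\eta\sqrt n\tag{31}$$

with $\gamma=C_M$. Note that $\gamma^2/J=V_0$.

**2) Case (ii).** Set $\alpha=1-\delta$, $\nu=P/(P+N+1)$ and $\lambda=1+\nu\delta$. Let $W_\delta$ be the channel

$$Y=\lambda(\alpha x+S+Z).$$

Revealing $S$ can only increase relative entropy, and both channels are Gaussian given $S$. Using $\mathbb E[S]=0$ and $\lambda^2-1-2\log\lambda\le2(\lambda-1)^2$, we bound the left-hand side of (27) by

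$$\frac n2\Big((\lambda\alpha-1)^2P+(\lambda-1)^2(N+1)\Big).$$

Since $\lambda\alpha-1=-(1-\nu)\delta-\nu\delta^2$, this gives (27) with

$$J=(1-\nu)^2P+\nu^2(N+1)=\Big(\frac1P+\frac1{N+1}\Big)^{-1}.$$

The output of $W_\delta$ is $\lambda\boldsymbol y$, where $\boldsymbol y$ is the output of the true channel for the scaled codebook $\alpha\mathcal C$. Up to a term that does not depend on $\boldsymbol x$,

$$\|\lambda\boldsymbol y-\boldsymbol x\|^2=\frac\lambda\alpha\Big(\|\boldsymbol y-\alpha\boldsymbol x\|^2+\Big(\frac\alpha\lambda-\alpha^2\Big)\|\boldsymbol x\|^2\Big).$$

By (29), the codebook $\alpha\mathcal C$ is therefore decoded correctly on $W$, with probability at least $\eta/2$, by an offset decoder of range at most $nP$. Its power is at most $\alpha^2P$. Theorem 2 and concavity give

$$\begin{aligned}\log M&\le nC_M(\alpha^2P)+A_\eta\sqrt n\\&\le nC_M(P)-n(2\delta-\delta^2)PC_M'(P)+A_\eta\sqrt n.\end{aligned}$$

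For $\delta\le2\eta$, this implies (31) with $\gamma=2PC_M'(P)$. Again, $\gamma^2/J=V_0$.

**3) Completion of the proof.** In both cases, substituting (28) into (31) yields

$$\log M^*(n,\epsilon)\le nC_M-(1-\eta)^2\sqrt{2nV_0\ell}+A_\eta\sqrt n.$$

Given $V<V_0$, choose $\eta$ such that $(1-\eta)^2\sqrt{V_0}>\sqrt V$. Increasing $\ell_0$ absorbs the last term and gives (19). ∎

## References

[1] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, vol. 17, no. 2–3, 2020.

[3] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

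[4] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

[5] A. Somekh-Baruch, "A general formula for the mismatch capacity," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[6] A. Somekh-Baruch, "Converse theorems for the DMC with mismatched decoding," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[7] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," *IEEE Trans. Inf. Theory*, vol. 67, no. 4, 2021.

[8] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[9] F. Molina and A. Guillén i Fàbregas, "Mismatch capacity under stochastic decoding," arXiv:2604.17964, 2026.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

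[11] J. Wolfowitz, "The coding of messages subject to chance errors," *Illinois J. Math.*, vol. 1, 1957.

[12] R. Ahlswede and G. Dueck, "Every bad code has a good subcode: A local converse to the coding theorem," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[13] J. Ding, R. Eldan, and A. Zhai, "On multiple peaks and moderate deviations for supremum of Gaussian field," arXiv:1311.5592, 2013.

[14] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317. Springer, 1988.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[17] E. A. Haroutunian, "Estimates of the error exponent for the semi-continuous memoryless channel," *Probl. Peredachi Inf.*, vol. 4, no. 4, 1968.
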